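\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs,algorithm,algorithmic,natbib,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tb}{\bar\theta}
\newcommand{\Yt}{\widetilde Y}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lap}{\mathsf{Lap}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\kl}{\mathrm{kl}}
\renewcommand{\paragraph}[1]{\vspace{2mm}\noindent\textbf{#1}}

\begin{document}

\title{The Exact $\log\log T$ Term in the Regret of\\ Differentially Private Bandits: Three Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an $\eps$-differentially private algorithm for stochastic multi-armed bandits, with arbitrary rewards in $[0,1]$ and known horizon $T$, whose regret is optimal to second order. It keeps the $O(\sum_a \log T/\Delta_a+K\log T/\eps)$ guarantee of \citet{SS19}. On every instance whose best mean is below $1$, its regret is at most
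\[
\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}\big(\log T-\kappa_a\log\log T\big)+O\big(\sqrt{\log\log T}\big).
\]
Here $D_a$ is an explicit private divergence, and $\kappa_a$ is $5/2$, $2$ or $3/2$ according to how the privacy constraint binds on arm $a$. Among private algorithms with the same order guarantee, the first term is optimal on every instance. The coefficients $\kappa_a$ are optimal in a local minimax sense, and on almost every Bernoulli instance. The best earlier bounds matched to first order, within a factor arbitrarily close to one, for Bernoulli rewards. Our algorithm is built on a new private stopping rule for the mean, for which we prove matching second-order upper and lower bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In the stochastic multi-armed bandit (MAB) problem, a learner pulls one of $K$ arms in each of $T$ rounds. Each pull returns a reward in $[0,1]$ from an unknown distribution attached to the arm. If $\Delta_a$ is the gap between the best mean and the mean of arm $a$, and $N_a$ counts the pulls of $a$, the regret is $R_T=\sum_a\Delta_a\E N_a$. When each reward is the response of a person, it is natural to require that the sequence of pulls be $\eps$-differentially private ($\eps$-DP) \citep{DMNS06}. This version of the problem goes back to \citet{MT15}.

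\citet{SS19} found the right order of the regret. Their private Successive Elimination algorithm, DP-SE, satisfies
\begin{equation}\label{eq:order}
R_T\le C\,\Gamma\log T\quad\text{on every instance},\qquad
\Gamma=\sum_{a:\Delta_a>0}\frac1{\Delta_a}+\frac K\eps ,
\end{equation}
which meets the lower bounds of \citet{LR85} and \citet{ShS18} up to constants. Private index policies and Thompson sampling later reached the same order \citep{HHM21,AB22,HH22}. The sharpest result we know of is due to \citet{AWH25}. For Bernoulli rewards they identify a divergence $d_\eps$, prove the asymptotic lower bound $\sum_a\Delta_a\log T/d_\eps(\mu_a,\mu^*)$, and attain it within any fixed factor larger than one.

Without privacy the picture is finer. The leading constant for general rewards is given by the divergence $\mathcal K_{\inf}$ \citep{BK96}. For algorithms with a uniform guarantee of the type \eqref{eq:order}, the next term is negative and of order $\log\log T$ \citep{HT15,GMS19}. In particular, \citet{GHMS22} achieve $\E N_a\le(\log T-\log\log T)/\mathcal K_{\inf}+O(1)$ when $T$ is known. \citet{SS19} asked about the lower-order terms under privacy. We determine the second term, including its coefficient.

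\paragraph{Our Contribution and Organization.}
Let $Y$ be the loss (one minus the reward) of a suboptimal arm $a$, and let $m^*>0$ be the smallest mean loss of any arm. Define
\[
D_a=\max_{\theta\ge0}\ \E\log\frac{\min\{1+\theta Y,\ e^\eps\}}{1+\theta m^*},
\]
and let $\theta_a$ be the maximizer. Without the cap $e^\eps$, this is the dual formula for $\mathcal K_{\inf}$ of \citet{HT15}. The value of $\theta_a$ puts the arm in one of three regimes.
\begin{center}
\begin{tabular}{llc}
\toprule
regime & example & $\kappa_a$\\
\midrule
$\theta_a<e^\eps-1$ & Bernoulli, odds ratio to the best arm below $e^\eps$ & $5/2$\\
$\theta_a=e^\eps-1$ & Bernoulli, odds ratio to the best arm at least $e^\eps$ & $2$\\
$\theta_a>e^\eps-1$ & any continuous distribution, once $\eps$ is small enough & $3/2$\\
\bottomrule
\end{tabular}
\end{center}
Set
\begin{equation}\label{eq:Phi}
\Phi_T=\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}\big(\log T-\kappa_a\log\log T\big).
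\end{equation}
Our main result, Theorem~\ref{thm:main}, gives a single $\eps$-DP algorithm that satisfies \eqref{eq:order} with an absolute constant and has $R_T\le\Phi_T+O(\sqrt{\log\log T})$ on every instance with $m^*>0$. The best arm need not be unique. Theorem~\ref{thm:mablb} and Corollary~\ref{cor:lb} give the converse for every $\eps$-DP algorithm satisfying \eqref{eq:order}. The first term of $\Phi_T$ cannot be improved on any instance. Arbitrarily near any instance there is a parametric family, in the same regimes, on almost all of which the second term cannot be improved either.

Like \citet{SS19}, we reach the bandit problem through a private stopping rule. After the preliminaries in Section~\ref{sec:prelim}, Section~\ref{sec:rule} studies sequential tests of a mean with error probability $e^{-b}$. Their optimal expected length turns out to be $(b+\rho\log b+o(\log b))/D$, where $\rho=3-\kappa\in\{\frac12,1,\frac32\}$. The upper bound uses a threshold mechanism that gives the whole privacy budget to the test statistic. The lower bound isolates a cost of $\log b$ that appears when the privacy constraint binds. Section~\ref{sec:mab} presents the bandit algorithm and the regret bounds, and Section~\ref{sec:future} lists open questions.

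Several ingredients come from earlier work. Clipped likelihood ratios were shown to give order-optimal private tests by \citet{CKMSU19}. \citet{JGBFR26} use them to find the exact first-order rate for two simple hypotheses, and \citet{SR26} study capped e-variables. Private sequential tests of simple hypotheses are also treated by \citet{MBK25}. Our change of measure combines a coupling as in \citet{KV18} with an intermediate distribution as in \citet{AWH25} and \citet{JGBFR26}. The cost $\frac12\log b$ of an unknown parameter, and the almost-everywhere form of its lower bound, are classical without privacy \citep{Pollak78,Rissanen84,CO96}. Estimating a leading arm accurately and then testing the others against it follows \citet{JXXG21}.

\paragraph{Discussion.}
In the first regime $D_a=\mathcal K_{\inf}$, and our lower bound does not use privacy. So when all arms are in that regime, privacy is free through the second term. In the other two regimes the coefficient drops by $\frac12$ and by $1$. The third regime never occurs for Bernoulli rewards.

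The expansion is asymptotic, with $K$, $\eps$ and the instance fixed. Our algorithm departs from DP-SE only at extremely large horizons, so we make no practical claim for it and report no experiments. It is also given $T$, which several of the policies cited above do not need.

\section{Preliminaries}
\label{sec:prelim}

\paragraph{Stopping Rules.}
A stopping time $\tau\in\{0,1,\dots,\infty\}$ is a function of a stream $Y_1,Y_2,\ldots\in[0,1]$ and of an independent random seed, such that the event $\{\tau=t\}$ depends only on the seed and on $Y_1,\dots,Y_t$. We write $\phi_t(y_1,\dots,y_t)$ for the probability of this event given the stream. We call $\tau$ $\eps$-DP if changing one sample changes the probability of each value of $\tau$ by a factor of at most $e^\eps$.

\paragraph{Stochastic MAB.}
We work with losses throughout. An instance $\nu=(P_1,\dots,P_K)$ consists of $K\ge2$ loss distributions on $[0,1]$, with means $m_a$. We put $m^*=\min_am_a$ and $\Delta_a=m_a-m^*$. Algorithms may depend on $K$, $\eps$ and $T$. An algorithm is \emph{order-optimal} if it satisfies \eqref{eq:order} for all $T\ge K$, with a constant $C$ that depends on neither $\nu$ nor $T$.

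\paragraph{Differential Privacy.}
The input of a bandit algorithm is a $T\times K$ table of losses, and its output is the sequence of pulled arms. It is $\eps$-DP if changing one entry changes the probability of each output by a factor of at most $e^\eps$. Adding Laplace noise $\Lap(1/(\eps n))$ to an average of $n$ losses is $\eps$-DP \citep{DMNS06}. We use DP-SE as a black box.

\begin{fact}[{\citealp[Theorems 4.1, 4.3 and 4.4]{SS19}}]\label{fact:se}
There is an absolute constant $C_0$ such that DP-SE, run with horizon $T\ge K$ and confidence parameter $1/T$, is $\eps$-DP and satisfies on every instance
\[
R_T\le C_0\Gamma\log T\qquad\text{and}\qquad R_T\le C_0\big(\sqrt{KT\log T}+K\log T/\eps\big).
\]
\end{fact}
The first bound is stated there for large $T$. Its proof needs only $T\ge K$ and $\Delta_a\ge1/T$, and arms with smaller gaps cost at most $1$ in total.

\paragraph{Concentration Bounds.}
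We use Hoeffding's inequality, the tail $\Pr[|\Lap(\lambda)|>x]=e^{-x/\lambda}$, and Wald's identity. We also use Ville's inequality: a nonnegative martingale started at $1$ ever reaches $x$ with probability at most $1/x$.

\paragraph{Additional Notation and Facts.}
Logarithms are natural, $x_+=\max\{x,0\}$, and $\tb=e^\eps-1$. Given $m\in[0,1]$, let
\[
f_\theta(y)=\frac{\min\{1+\theta y,\ e^\eps\}}{1+\theta m},\qquad \theta\ge0,\ y\in[0,1].
\]
The function $\log f_\theta$ is nondecreasing and at most $\eps$. Its range is an interval of length $\min\{\log(1+\theta),\eps\}$. The next fact is proved in Appendix~\ref{app}.

\begin{fact}\label{fact:opt}
Let $m>0$ and let $P$ have mean larger than $m$. Then $\theta\mapsto\E_P\log f_\theta(Y)$ has a unique maximizer $\theta^*(P,m)$, and its maximum $D(P,m)$ is positive. A number $\theta>0$ is the maximizer if and only if
\begin{equation}\label{eq:kkt}
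\E_P\Big[\frac{Y\,\one\{\theta Y<\tb\}}{1+\theta Y}\Big]\ \le\ \frac m{1+\theta m}\ \le\ \E_P\Big[\frac{Y\,\one\{\theta Y\le\tb\}}{1+\theta Y}\Big].
\end{equation}
\end{fact}

Let $\rho(P,m)$ be $\frac12$, $1$ or $\frac32$ according to whether $\theta^*(P,m)$ is smaller than, equal to or larger than $\tb$. In \eqref{eq:Phi} we thus have $D_a=D(P_a,m^*)$ and $\kappa_a=3-\rho_a$, where $\rho_a=\rho(P_a,m^*)$.

\section{A Second-Order Optimal Private Stopping Rule}
\label{sec:rule}

The stopping rule of this section looks for evidence that the mean of its stream exceeds a given number $m$. The usual way to make such a rule private is the sparse vector technique \citep{DR14}. That technique divides $\eps$ between the noise on the threshold and the noise on the queries, and we cannot afford to lose any fixed fraction of $\eps$. We therefore begin with a different mechanism. As in \citet{LSL17}, it exploits queries that all move in the same direction.

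Call a function $W:[0,1]^t\to[0,\infty)$ \emph{$\eps$-monotone} if raising one coordinate multiplies $W$ by a factor in $[1,e^\eps]$. Sums and maxima of $\eps$-monotone functions are $\eps$-monotone.

\begin{lemma}\label{lem:mech}
Let $W_t=W_t(Y_1,\dots,Y_t)$, $1\le t\le N$, be $\eps$-monotone. Let $\eta\in(0,\frac12]$ and $A\ge1$ satisfy $A^{1/(2\eta)}\ge2N/(\eps\eta^2)$, and let $Z$ be exponential with mean $1$. Put
\[
\psi(w)=\min\{Aw,\ w^{1-\eta}\},\qquad \Lambda_t=\sum_{k\le t}\psi(W_k).
\]
Then $\tau=\min\{t\le N:1+\Lambda_t>e^{Z/\eta}\}$, with $\min\emptyset=\infty$, is $\eps$-DP.
\end{lemma}

\begin{proof}
Given the stream, $\Pr[\tau>t]=(1+\Lambda_t)^{-\eta}$ for $t\le N$. Writing $X_{t,x}=1+\Lambda_{t-1}+x\psi(W_t)$, we get
\begin{equation}\label{eq:law}
\Pr[\tau=t]=\psi(W_t)\int_0^1\eta\,X_{t,x}^{-1-\eta}\,dx,\qquad \Pr[\tau=\infty]=X_{N,1}^{-\eta}.
\end{equation}
Raise one sample and mark the new quantities with primes. Then $\psi(W_t)\le\psi(W_t')\le e^\eps\psi(W_t)$.

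Let $\delta=A^{-1/(2\eta)}$, so that $N\delta\le\eps\eta^2/2$. If $w\ge\delta^2$ then $\psi(w)=w^{1-\eta}$, and otherwise $w^{1-\eta}\le\delta$. Hence
\[
\psi(W_k')\le(W'_k)^{1-\eta}\le e^{\eps(1-\eta)}\big(\psi(W_k)+\delta\big).
\]
Since $X_{t,x}\ge1$, summing gives
\[
X_{t,x}\le X'_{t,x}\le e^{\eps(1-\eta)}(X_{t,x}+N\delta)\le e^{\eps(1-\eta+\eta^2/2)}X_{t,x}\le e^{\eps/(1+\eta)}X_{t,x}.
\]
So in the first formula of \eqref{eq:law}, the factor $\psi(W_t)$ is multiplied by a number in $[1,e^\eps]$ and the integral by a number in $[e^{-\eps},1]$. Their product is multiplied by a number in $[e^{-\eps},e^\eps]$, and so is $\Pr[\tau=\infty]$.
\end{proof}

We now choose the scores. For a confidence parameter $b$, set
\[
\omega=\log b,\quad N=\lceil b\omega\rceil,\quad \eta=\omega^{-1/2},\quad A=e^{3\sqrt\omega},\quad \gamma=1+\frac1\omega,\quad B_\rho=b^\rho e^{b+4\sqrt\omega}.
\]
Let $I=[1/\omega,\omega]$. Let $\cG\subset I$ be a grid that contains both endpoints, with spacing at most $N^{-1/2}$ and $|\cG|\le2\omega\sqrt N$. Let $\cG_0=\{\theta\in\cG:(1+\theta)^\gamma\le e^\eps\}$ and $M_t(\theta)=\prod_{k\le t}f_\theta(Y_k)$. Define $W_t=0$ for $t<b/\omega$, and otherwise
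\begin{equation}\label{eq:score}
W_t=\sum_{\theta\in\cG_0}\Big(\frac{M_t(\theta)}{B_{1/2}}\Big)^{\gamma}+\frac{M_t(\tb)}{B_1}+\max_{\theta\in I}\frac{M_t(\theta)}{B_{3/2}} .
\end{equation}
There is one term for each regime. In the first regime some of the privacy budget is unused. We spend it on the exponent $\gamma>1$, which saves a union bound over time.

\begin{algorithm}[ht]
\caption{$\Test(m,b)$}\label{alg:test}
\begin{algorithmic}[1]
\STATE Draw $Z$ from the exponential distribution with mean $1$, and set $\Lambda\gets0$.
\FOR{$t=1,\dots,N$}
\STATE Read $Y_t$, compute $W_t$, and set $\Lambda\gets\Lambda+\min\{AW_t,W_t^{1-\eta}\}$.
\STATE \textbf{if} $1+\Lambda>e^{Z/\eta}$ \textbf{then} halt and \emph{reject}.
\ENDFOR
\STATE Halt without rejecting.
\end{algorithmic}
\end{algorithm}

Below, $b_0(\eps)$ is a sufficiently large number that depends only on $\eps$. In particular, $b\ge b_0(\eps)$ implies $\omega\ge\max\{4,\eps\}$, $\tb\in I$ and $N\le2b\omega\le b^2$. The saving from the exponent $\gamma$ is expressed by the following lemma, proved in Appendix~\ref{app}.

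\begin{lemma}\label{lem:occ}
Let $b\ge b_0(\eps)$ and $B\ge e^b$. Let $\Pi_t=g_1\cdots g_t$, where the $g_k$ are i.i.d.\ with mean $1$ and values in $[e^{-\eps},e^\eps]$. Then
$\sum_{t\le N}\E\min\{1,(\Pi_t/B)^\gamma\}\le64e^{3\eps/2}\omega^2/B$.
\end{lemma}

\begin{theorem}\label{thm:valid}
For $b\ge b_0(\eps)$ and $m\in[0,1]$, $\Test(m,b)$ is $\eps$-DP. On i.i.d.\ samples with mean $m-\Delta$, where $\Delta\ge0$, it rejects with probability at most
$\exp\big(-b-\frac{b\Delta}{2\log^2b}\big)$.
\end{theorem}

\begin{proof}
Each term of \eqref{eq:score} is $\eps$-monotone; for the first term this is the definition of $\cG_0$. Also $A^{1/(2\eta)}=b^{3/2}\ge2N/(\eps\eta^2)$. Privacy follows from Lemma~\ref{lem:mech}.

The rejection probability is
\[
\E\big[1-(1+\Lambda_N)^{-\eta}\big]\le\E\min\{1,\Lambda_N\}\le A\sum_{t\le N}\E\min\{1,W_t\}.
\]
Since $\min\{1,\cdot\}$ is subadditive, we may treat the summands of $W_t$ separately. Let $\zeta=\exp(-b\Delta/(2\omega^2))$, and let
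$\widehat M_t(\theta)=\prod_{k\le t}\frac{1+\theta Y_k}{1+\theta m}\ge M_t(\theta)$. For $\theta\in I$ we have $\theta/(1+\theta m)\ge1/(2\omega)$. So for $t\ge b/\omega$,
\[
\E M_t(\theta)\le\E\widehat M_t(\theta)=\Big(1-\frac{\theta\Delta}{1+\theta m}\Big)^t\le\zeta .
\]

For $\theta\in\cG_0$, take $g_k=f_\theta(Y_k)/\E f_\theta(Y_k)$. Then $M_t(\theta)\le\zeta\Pi_t$ for $t\ge b/\omega$, and Lemma~\ref{lem:occ} applies with $B=B_{1/2}/\zeta$. The second term of $W_t$ has mean at most $\zeta/B_1$.

For the third term, the second derivative of $\log\widehat M_t$ in $\theta$ is at least $-t\ge-N$. A maximizer of $\widehat M_t$ over $I$ is either an endpoint or a stationary point. In both cases $\log\widehat M_t$ at the nearest grid point is within $\frac12$ of the maximum. Hence $\max_IM_t\le2\sum_{\theta\in\cG}\widehat M_t(\theta)$.

Altogether, the rejection probability is at most
\[
A\zeta\Big(\frac{64e^{3\eps/2}\omega^2|\cG|}{B_{1/2}}+\frac N{B_1}+\frac{2N|\cG|}{B_{3/2}}\Big)=O\big(\omega^4e^{-\sqrt\omega}\big)\,\zeta e^{-b},
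\]
where the constant depends only on $\eps$. This is at most $\zeta e^{-b}$ for $b\ge b_0(\eps)$.
\end{proof}

We next bound the number of samples. The first bound is uniform over distributions, and the second is sharp.

\begin{theorem}\label{thm:samples}
Run $\Test(m,b)$ on i.i.d.\ samples from $P$.
\begin{enumerate}
\item[(i)] If $b\ge b_0(\eps)$ and $P$ has mean $m+\Delta$ with $\Delta>0$, the expected number of samples is at most $4b/(\Delta\min\{\Delta,\eps\})$.
\item[(ii)] Fix $P$ and a number $m^*>0$ below its mean. For all large $b$, uniformly over $m\in[m^*,m^*+2/b]$, the test rejects with probability at least $1-e^{-b}$, and the expected number of samples is at most
\[
\frac{b+\rho(P,m^*)\log b}{D(P,m^*)}+O\big(\sqrt{\log b}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take any pair $(\theta,\rho)$ such that $M_t(\theta)/B_\rho$ appears in \eqref{eq:score} and $d=\E_P\log f_\theta(Y)>0$. Let $\sigma$ be the first $t$ with
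\[
\log M_t(\theta)\ge\log B_\rho+2\sqrt\omega\,Z .
\]
The increments of $\log M_t(\theta)$ are at most $\eps$, so $\sigma\ge b/\eps\ge b/\omega$. If $\sigma\le N$, then $W_\sigma\ge e^{2Z/\eta}\ge1$. In that case $\psi(W_\sigma)=W_\sigma^{1-\eta}\ge e^{Z/\eta}$, and the test has rejected by time $\sigma$. So the test never reads more than $\sigma$ samples. Wald's identity, applied given $Z$, yields
\begin{equation}\label{eq:wald}
\E\sigma\le\frac{b+\rho\omega+6\sqrt\omega+\eps}{d}.
\end{equation}

(i) Let $\theta=\min\{\Delta,\eps\}$. If $\theta<1/\omega$, then $N\le2b/\theta$ and we are done. Otherwise use the pair $(\theta,\frac32)$. As $\theta\le\tb$, the cap is inactive, and
$d\ge\theta(m+\Delta)-\theta^2/2-\theta m\ge\theta\Delta/2$.
The numerator of \eqref{eq:wald} is at most $2b$, which proves the claim.

(ii) Let $\theta^*$, $\rho$ and $D$ be the values at $(P,m^*)$. If $\rho\ge1$, take $\theta=\theta^*$. If $\rho=\frac12$, let $\theta$ be the grid point nearest to $\theta^*$. It lies in $\cG_0$ for large $b$, and the objective is smooth and stationary at $\theta^*$, so the rounding loses $O(1/N)$. Replacing $m^*$ by $m$ loses at most $2\theta/b$. In every case $d\ge D-O(1/b)$, and \eqref{eq:wald} gives the bound on the expectation.

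If the test does not reject, then $\sigma>N$. By Hoeffding's inequality and the tail of $Z$, this has probability at most
\[
\Pr\Big[\log M_N(\theta)<\frac{Nd}2\Big]+\Pr\Big[2\sqrt\omega Z>\frac{Nd}2-\log B_\rho\Big]\le e^{-\Omega(b\omega)}+e^{-\Omega(b\sqrt\omega)}\le e^{-b}.\qedhere
\]
\end{proof}

\subsection{Lower Bounds for Private Stopping Rules}
\label{sec:rulelb}

The term $\rho\log b$ is necessary because many alternatives share one least favorable null distribution $Q$. The error probability under $Q$ then has to be divided among them. We first describe these alternatives.

Fix $m\in(0,1)$. A \emph{family} is specified by distributions $Q,H$ on $[0,1]$ and compact intervals $\Theta\subset(0,\infty)$ and $U\subset[0,1]$. Either interval may be a single point. We require that:
\begin{itemize}
\item $Q$ has mean $m$ and variance $v>0$, and $\theta Y\le\tb$ holds $Q$-almost surely for all $\theta\in\Theta$;
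\item unless $U=\{0\}$, we have $Q(\{0\})>0$, and $\theta Y\ge\tb$ holds $H$-almost surely for all $\theta\in\Theta$.
\end{itemize}
By the first condition, $f_\theta$ is a probability density with respect to $Q$. For $\xi=(\theta,u)\in\Theta\times U$, draw $\Yt$ from this density. If $\Yt=0$, then with probability $u$ replace it by a draw from $H$. Call the result $Y$ and its distribution $P_\xi$. Note that
\[
\E\Yt=h(\theta):=m+\frac{\theta v}{1+\theta m}.
\]
Let $\pi$ be the uniform distribution on $\Theta\times U$. Let $i,j\in\{0,1\}$ indicate whether $\Theta$ and $U$, respectively, have positive length. The family is \emph{full} if $\rho(P_\xi,m)=i/2+j$ for all $\xi$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:fam}
Fix $m\in(0,1)$.
\begin{enumerate}
\item[(a)] In any family, $P_{\theta,u}$ has mean larger than $m$, and $\theta^*(P_{\theta,u},m)=\theta$.
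\item[(b)] Every $P$ with mean larger than $m$ is the member of a family with $i=j=0$.
\item[(c)] For every such $P$ and every $r>0$, there is a full family whose members have $\rho(P_\xi,m)=\rho(P,m)$ and lie within Wasserstein-$1$ distance $r$ of $P$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:rulelb}
For every family there are constants $C_1,C_2$ such that the following holds for all large $b$. If an $\eps$-DP stopping time $\tau$ satisfies $\Pr_Q[\tau\le C_1b]\le e^{-b}$, then
\[
\int\big(b^*-D(P_\xi,m)\,\E_\xi\tau\big)_+\,d\pi(\xi)\le C_2,\qquad\text{where}\quad b^*=b+j\log b+\frac i2\log\frac b{\log b}.
\]
If $U=\{0\}$, privacy of $\tau$ is not needed.
\end{theorem}

\begin{proof}
All constants in this proof depend only on $\eps$ and the family. By Lemma~\ref{lem:fam}(a), $D_\xi:=D(P_\xi,m)=\E_\xi\log f_\theta(Y)$. This is continuous and positive in $\xi$, so it has a minimum $D_{\min}\in(0,\eps]$. Let $n=\lceil4b/D_{\min}\rceil$, $n_0=b/(2\eps)$ and $C_1=5/D_{\min}$. With $q_t=\Pr_Q[\tau=t]$, the hypothesis gives $\sum_{t\le n}q_t\le e^{-b}$.

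\emph{Change of measure.} Generate i.i.d.\ pairs $(\Yt_k,Y_k)$ as above and run $\tau$ on the $Y_k$. Among the first $t$ pairs, let $J_t$ count those with $\Yt_k=0$ and let $V_t$ count the replacements. Since $f_\theta=e^\eps f_\theta(0)$ holds $H$-almost surely,
\[
S_t:=\sum_{k\le t}\log f_\theta(Y_k)=\sum_{k\le t}\log f_\theta(\Yt_k)+\eps V_t .
\]
Privacy gives $\phi_t(Y_1,\dots,Y_t)\le e^{\eps V_t}\phi_t(\Yt_1,\dots,\Yt_t)$. This is its only use, and the inequality is trivial when $U=\{0\}$. Let $\E'_u$ denote expectation when the $\Yt_k$ are drawn from $Q$ instead, with the same replacement step. For every event $G$ determined by the first $t$ pairs, we obtain
\begin{equation}\label{eq:com}
\Pr\nolimits_\xi[\tau=t,\ G]\le\E'_u\big[\phi_t(\Yt_1,\dots,\Yt_t)\,e^{S_t}\one_G\big],\qquad \E'_u\,\phi_t(\Yt_1,\dots,\Yt_t)=q_t .
\end{equation}

\emph{Rare events.} Let $G_t$ be the event that both of the following hold:
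\begin{itemize}
\item if $i=1$, the average of $\Yt_1,\dots,\Yt_t$ is within $\sqrt{\log b/t}$ of $h(\theta)$;
\item if $j=1$, then $J_t\ge p_0t$, where $p_0=\frac12Q(\{0\})\min_{\theta\in\Theta}f_\theta(0)$.
\end{itemize}
Let $\mathcal E$ be the event that $\tau\ge n_0$, that $S_n\ge b^*$, and that $G_t$ holds for all $n_0\le t\le n$. Since $S_t\le\eps t$, \eqref{eq:com} gives $\Pr_\xi[\tau<n_0]\le e^{-b/2}$. Since $\E_\xi S_n\ge4b$ and $b^*\le2b$, Hoeffding's inequality gives $\Pr_\xi[S_n<b^*]\le e^{-\Omega(b)}$. It also gives $\Pr_\xi[G_t^c]\le2b^{-2}+e^{-\Omega(b)}$. Hence $\Pr_\xi[\mathcal E^c]=O(1/b)$, uniformly in $\xi$.

\emph{Averaging over the family.} Fix $n_0\le t\le n$ and a real number $z$. Apply \eqref{eq:com} to $G=G_t\cap\{S_t\le z\}$, and integrate over $\xi$ with $\Yt_1,\dots,\Yt_t$ held fixed. Whether $G_t$ holds then depends on $\theta$ alone. Fix a $\theta$ for which it does.

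If $j=0$, we bound $e^{S_t}\one\{S_t\le z\}$ by $e^z$. If $j=1$, then $V_t$ is binomial with parameters $J_t$ and $u$. The probability of each of its values integrates to $1/(J_t+1)$ over $u\in[0,1]$, and the corresponding values of $S_t$ are spaced $\eps$ apart. So the conditional expectation of $e^{S_t}\one\{S_t\le z\}$, averaged over $u\in U$, is at most
\[
\frac{e^z}{|U|\,(J_t+1)(1-e^{-\eps})}=O(e^z/b).
\]
If $i=1$, then $G_t$ holds for only an $O(\sqrt{\log b/b})$ fraction of $\Theta$, because $h'$ is bounded away from zero on $\Theta$. Therefore
\[
\int\Pr\nolimits_\xi[\tau=t,\ G_t,\ S_t\le z]\,d\pi=O\Big(e^z\,b^{-j}\Big(\frac{\log b}b\Big)^{i/2}q_t\Big)=O\big(e^{z-b^*}e^bq_t\big).
\]

\emph{Conclusion.} Let $\tau'=\min\{\tau,n\}$ and $x>0$. On $\mathcal E$, the inequality $S_{\tau'}\le b^*-x$ forces $n_0\le\tau\le n$. Summing the last display over $t$ gives
\[
\int\Pr\nolimits_\xi[\mathcal E,\ S_{\tau'}\le b^*-x]\,d\pi=O(e^{-x}).
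\]
Integrate this over $x>0$. On $\mathcal E^c$, use $(b^*-S_{\tau'})_+=O(b)$, which holds because $\log f_\theta$ is bounded for $\theta\in\Theta$. We get $\int\E_\xi(b^*-S_{\tau'})_+\,d\pi=O(1)$. Finally, Wald's identity gives $D_\xi\E_\xi\tau\ge D_\xi\E_\xi\tau'=\E_\xi S_{\tau'}$, so $(b^*-D_\xi\E_\xi\tau)_+\le\E_\xi(b^*-S_{\tau'})_+$.
\end{proof}

\paragraph{Discussion.}
For a full family $b^*=b+\rho\log b-O(\log\log b)$, which matches Theorem~\ref{thm:samples}(ii). Some averaging over alternatives is unavoidable. For a fixed $\theta_0<\tb$, we could add the term $(M_t(\theta_0)/B_0)^\gamma$ to \eqref{eq:score}. The proofs above would then give $\rho=0$ for the particular distributions with $\theta^*=\theta_0$.

\section{A Second-Order Optimal Private MAB Algorithm}
\label{sec:mab}

Write $L=\log T$ and $\ell=\log\log T$. We would like to run $\Test(m^*,b)$ on every arm, with $b$ close to $L-3\ell$. This needs an estimate of $m^*$ with accuracy $1/L$, and hence polynomially many in $L$ pulls of a good arm. Finding an arm that is safe to pull so often takes order $\ell$ samples of every other arm. Discarding those samples would change the very coefficient we are after. Reading them again would divide the privacy budget.

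We avoid both losses by using the same test for the preliminary search. The algorithm has two epochs. The first tests the arms at the low confidence $b_1=8\ell$. An arm rejected there has its confidence parameter in the second epoch reduced by $b_1$. The two tests use fresh samples, so their error probabilities multiply and the first test is not wasted. The first epoch needs its own estimate of $m^*$, but a much cruder one, which costs only $O(\log\ell)$.

Let $\bar b=L-3\ell+4\log\ell$. Let $T_0=T_0(K,\eps)$ be large enough that the instance-independent inequalities below hold for all $T\ge T_0$. In particular, we require $b_1\ge b_0(\eps)$ and $b_1\le L/2\le\bar b-b_1\le\bar b\le L$. We also require that the first epoch last at most $L$ rounds and the second at most $3L^7\le\sqrt T$.

\begin{algorithm}[ht]
\caption{Two-epoch private elimination}\label{alg:mab}
\begin{algorithmic}[1]
\STATE \textbf{if} $T<T_0$ \textbf{then} run DP-SE for all $T$ rounds and stop.
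\STATE $\cS\gets\{1,\dots,K\}$.
\FOR{epoch $1$ with $s=b_1$, and then epoch $2$ with $s=L$,}
\STATE Run DP-SE on $\cS$ with horizon $n=\lceil s^7\rceil$.
\STATE Let the \emph{leader} $c$ be the arm pulled in a uniformly random round of that run.
\STATE Pull $c$ another $n$ times, and let $\overline Y$ be the average of these losses.
\STATE Let $\hat m$ be the projection of $\overline Y+\Lap(1/(\eps n))+1/s$ onto $[0,1]$.
\FOR{each arm $a\in\{1,\dots,K\}\setminus\{c\}$}
\STATE In epoch 1 set $b\gets b_1$. In epoch 2 set $b\gets\bar b-b_1\one\{a\notin\cS\}$.
\STATE Run $\Test(\hat m,b)$ on fresh pulls of arm $a$.
\ENDFOR
\STATE $\cS\gets\{c\}\cup\{\text{arms not rejected in this epoch}\}$.
\ENDFOR
\STATE Run DP-SE on $\cS$ with horizon $T$ for the remaining rounds (the \emph{final run}).
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:priv}
Algorithm~\ref{alg:mab} satisfies $\eps$-differential privacy.
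\end{theorem}

\begin{proof}
Losses are read only by runs of DP-SE, by Laplace releases and by tests. Each of these calls is $\eps$-DP and uses fresh randomness. Fix a transcript consisting of the leaders and of the outputs of all calls, including the halting times of the tests. It determines the pulled arms and the disjoint blocks of rounds read by the calls. Its density is a product in which each call contributes one factor, depending on the losses of its own block only. Changing one loss therefore changes at most one factor, by at most $e^\eps$. The sequence of pulls is a function of the transcript.
\end{proof}

The next lemma collects the estimates behind the regret bounds. We call the first $2n$ rounds of an epoch its \emph{estimation rounds}.

\begin{lemma}\label{lem:epochs}
Let $T\ge T_0$. Fix any instance and an optimal arm $a^*$.
\begin{enumerate}
\item[(a)] In each epoch, given the history up to the choice of $c$, we have $m_c\le\hat m\le m_c+2/s$ with probability at least $1-e^{-2s}$.
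\item[(b)] Given any history with $a^*\in\cS$ at the start of an epoch, its estimation rounds have expected regret at most $2C_0\Gamma\log n$, and $\E\Delta_c\le s^{-3}$.
\item[(c)] Arm $a^*$ is rejected in epoch 1 with probability at most $2e^{-b_1}=2L^{-8}$.
\item[(d)] The event that $a^*$ is rejected in epoch 2 contributes at most
\[
1+\frac{3L^3}{\ell^4}\max_a\Delta_a\exp\Big(-\frac{L\Delta_a}{4\ell^2}\Big)
\]
to the expected regret of the final run.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sampling error and the noise are each at most $1/(2s)$, except with total probability at most $2e^{-n/(2s^2)}+e^{-\eps n/(2s)}\le e^{-2s}$.

(b) By the choice of the leader, $n\E\Delta_c$ equals the expected regret of the DP-SE run. Apply the two bounds of Fact~\ref{fact:se}, using $n\ge s^7$ for the second.

(c) On the event in (a) we have $\hat m\ge m^*$, and Theorem~\ref{thm:valid} applies.

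(d) Let $b$ be the parameter that epoch 2 would use for $a^*$. By (c),
\[
\E e^{-b}\le e^{-\bar b}\big(1+2e^{-b_1}e^{b_1}\big)=\frac{3L^3}{T\ell^4}.
\]
The failure of (a) in epoch 2 contributes at most $T\cdot T^{-2}$. Otherwise $\hat m\ge m^*+\Delta_c$. Condition on the history before the tests of epoch 2. By Theorem~\ref{thm:valid} and $L/2\le b\le L$, arm $a^*$ is rejected with probability at most $e^{-b}\exp(-L\Delta_c/(4\ell^2))$. The final set $\cS$ always contains $c$. So by the second bound of Fact~\ref{fact:se}, the final run has conditional expected regret at most $T\Delta_c+T^{2/3}$. Multiply these two bounds, take expectations, and use $1/T+3L^3T^{-1/3}\le1$.
\end{proof}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:mab} has the following two guarantees.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $R_T\le C\,\Gamma\log T$ for all $\eps>0$, all $T\ge K$ and all instances.
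\item[(ii)] For every $\eps>0$ and every instance with $m^*>0$, as $T\to\infty$,
\[
R_T\le\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}\big(\log T-\kappa_a\log\log T\big)+O\big(\sqrt{\log\log T}\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $T\ge T_0$ and that some arm is suboptimal, so $\Gamma\ge1$. Items (a)--(d) refer to Lemma~\ref{lem:epochs}.

(i) Epoch 1 costs at most $L$. By (c), the event that $a^*$ is rejected in epoch 1 contributes at most $2L^{-8}\cdot3L^7\le1$ to the regret of epoch 2. Suppose now that $a^*$ survives epoch 1. The estimation rounds of epoch 2 then cost $O(\Gamma\ell)$ by (b). By (a), (b) and Markov's inequality, $\hat m\le m^*+3/L$ except with probability $2L^{-2}$.

A test in epoch 2 reads at most $L^2$ samples. If $0<\Delta_a\le6/L$, testing arm $a$ thus costs at most $L^2\Delta_a\le36/\Delta_a$. If $\Delta_a>6/L$, then $\hat m\le m^*+3/L$ implies $m_a-\hat m\ge\Delta_a/2$. By Theorem~\ref{thm:samples}(i), the expected cost is then at most $16L/\min\{\Delta_a,\eps\}+2\Delta_a$. These costs sum to $O(\Gamma L)$.

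If $a^*$ is in the final set, the final run costs at most $C_0\Gamma L$. By (d) and $e^{-x}\le x^{-2}$, the opposite event contributes at most $1+48L\max_{a:\Delta_a>0}1/\Delta_a$. This proves (i).

(ii) Constants may now depend on $\eps$ and the instance. Call an epoch \emph{good} if its leader is optimal and the event in (a) holds. By (a)--(c) and Markov's inequality, epoch 1 is good except with probability $O(\ell^{-3})$, and epoch 2 is good except with probability $O(L^{-3})$.

In a good epoch every suboptimal arm is tested, with $b\le s$ and hence with $\hat m\in[m^*,m^*+2/b]$. So Theorem~\ref{thm:samples}(ii) applies. In particular, $\cS$ contains a suboptimal arm with probability $O(\ell^{-3})$ after epoch 1, and with probability $O(L^{-3})$ after epoch 2. The following contributions are therefore negligible.
\begin{itemize}
\item The estimation rounds of epoch 1 cost $O(\log\ell)$ by (b).
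\item The estimation rounds of epoch 2 cost nothing if $\cS$ contains only optimal arms. By (b) and (c), they cost $O(\ell^{-3}\cdot\ell)+O(L^{-8}\cdot L^7)$ in expectation.
\item In the same way, and by (d), the final run costs $O(L^{-3}\cdot L)+O(1)$.
\item Tests in epochs that are not good cost $O(\ell^{-3}\cdot\ell^2)+O(L^{-3}\cdot L^2)$.
\end{itemize}

It remains to count the pulls of a suboptimal arm $a$ by tests in good epochs. In epoch 1 their expected number is at most $b_1/D_a+O(\log\ell)$. In epoch 2 the parameter $b$ of arm $a$ satisfies $\log b\le\ell$ and $\E b=\bar b-b_1+O(\ell^{-2})$. So the expected number is at most $(\bar b-b_1+\rho_a\ell)/D_a+O(\sqrt\ell)$. The sum of the two is
\[
\frac{\bar b+\rho_a\ell}{D_a}+O(\sqrt\ell)=\frac{L-(3-\rho_a)\ell}{D_a}+O(\sqrt\ell).\qedhere
\]
\end{proof}

\paragraph{Minimax Regret Bound.}
The two epochs take at most $2\sqrt T$ rounds, and the bound in Lemma~\ref{lem:epochs}(d) is $O(L^2)$ on every instance. So Algorithm~\ref{alg:mab} also keeps the worst-case bound $O(\sqrt{KT\log T}+K\log T/\eps)$ of DP-SE.

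\subsection{Regret Lower Bounds}

The number of pulls of an arm is itself a private stopping time. This lets us transfer Theorem~\ref{thm:rulelb} to bandits.

\begin{theorem}\label{thm:mablb}
Consider any $\eps$-DP order-optimal algorithm.
\begin{enumerate}
\item[(i)] On every instance with $m^*>0$,
\[
R_T\ge\sum_{a:\Delta_a>0}\frac{\Delta_a}{D_a}\big(\log T-3\log\log T\big)-O(1).
\]
\item[(ii)] Fix the distributions of one or more arms, all with mean $m\in(0,1)$. For each other arm fix a full family for this $m$, and draw the arm's parameter independently from that family's $\pi$. The resulting random instance $\nu$ satisfies
\[
\E_\nu\big(\Phi_T(\nu)-R_T(\nu)\big)_+=O(\log\log\log T).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Both parts assign a family to each suboptimal arm. In (i) we take $m=m^*$ and the one-member family of Lemma~\ref{lem:fam}(b). Fix a suboptimal arm $a$, whose family has null distribution $Q$, and fix the distributions of all other arms.

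View $N_a$ as a stopping time for the successive losses of arm $a$. Its seed consists of the algorithm's coins and the successive losses of the other arms. To see that it is $\eps$-DP, fix a sequence of actions with $t$ pulls of $a$, and fix the losses of the other arms. The probability of this sequence equals its probability on any table that carries the given losses in the pulled entries. Changing one loss of arm $a$ changes one such entry, and so changes the probability by a factor of at most $e^\eps$. Now sum over the sequences and average over the other arms' losses.

Next give arm $a$ the distribution $Q'=(1-1/L)Q+\delta_0/L$. It becomes the best arm, and every other arm has a gap of at least $m/L$. By \eqref{eq:order}, the regret on this instance is $O(L^2)$. For large $T$ it is also at least $\frac T2\cdot\frac mL\cdot\Pr_{Q'}[N_a\le C_1L]$. Since $Q\le(1-1/L)^{-1}Q'$ as measures and $\phi_t$ depends on $t$ samples only,
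\[
\Pr\nolimits_Q[N_a\le C_1L]\le(1-1/L)^{-C_1L}\Pr\nolimits_{Q'}[N_a\le C_1L]\le C_3L^3/T .
\]
The constant $C_3\ge1$ does not depend on the distributions of the other arms.

Theorem~\ref{thm:rulelb} thus applies with $b=L-3\ell-\log C_3$. In case (i) it gives $D_a\E N_a\ge L-3\ell-O(1)$. In case (ii) we have $b^*=L-\kappa_a\ell-O(\log\ell)$. Averaging over the other arms as well, we get
\[
\E_\nu\big(L-\kappa_a\ell-D_a\,\E[N_a\mid\nu]\big)_+=O(\log\ell).
\]
Multiply by $\Delta_a/D_a$, which is bounded on the family, and sum over $a$.
\end{proof}

\begin{corollary}\label{cor:lb}
For any $\eps$-DP order-optimal algorithm, consider the inequality
\begin{equation}\label{eq:limsup}
\limsup_{T\to\infty}\frac{R_T(\nu)-\Phi_T(\nu)}{\log\log T}\ge0 .
\end{equation}
\begin{enumerate}
\item[(i)] Every Wasserstein neighborhood of an instance with $m^*>0$ contains an instance that has the same optimal arms and the same coefficients $\kappa_a$, and satisfies \eqref{eq:limsup}.
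\item[(ii)] Inequality \eqref{eq:limsup} holds for Lebesgue-almost every Bernoulli instance.
\end{enumerate}
\end{corollary}

\begin{proof}
By Fatou's lemma, \eqref{eq:limsup} holds almost surely in the setting of Theorem~\ref{thm:mablb}(ii). Together with Lemma~\ref{lem:fam}(c), this gives (i).

For (ii), let $Q$ be Bernoulli with mean $m$, and let $z=h(\tb)=me^\eps/(1-m+me^\eps)$. Intervals $\Theta\subset(0,\tb)$ with $U=\{0\}$ give full families of Bernoulli distributions, whose means cover $(m,z)$. The choice $\Theta=\{\tb\}$, $U=[0,1]$, $H=\delta_1$ gives a full family whose means cover $[z,1]$. In both cases the mean is a smooth function of the parameter with positive derivative. Take a countable union over products of such families, and apply Fubini's theorem over $m$ for each choice of the best arm.
\end{proof}

\paragraph{Discussion.}
The last proof also identifies the Bernoulli constants. If $m_a<z$, then $D_a=\kl(m_a,m^*)$ and $\kappa_a=5/2$, where $\kl$ is the binary relative entropy. If $m_a\ge z$, then $D_a=\kl(z,m^*)+\eps(m_a-z)$ and $\kappa_a=2$. In both cases $D_a$ is the divergence $d_\eps$ of \citet{AWH25}. So the first-order constant is continuous at the boundary between their low and high privacy regimes, while the second-order coefficient jumps there.

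A uniform condition such as \eqref{eq:order} is needed for these lower bounds. If we set $\bar b=L-\sqrt L$, the proof of Theorem~\ref{thm:main}(ii) still goes through and gives a second term of order $-\sqrt{\log T}$ on each fixed instance. By Theorem~\ref{thm:mablb}(i), that algorithm no longer satisfies \eqref{eq:order}.

\section{Future Directions}
\label{sec:future}

Our remainder is $O(\sqrt{\log\log T})$ in the upper bound and $O(\log\log\log T)$ in the lower bound. The former comes from balancing $\log A$ against $1/\eta$ in Lemma~\ref{lem:mech}, so a better threshold mechanism would narrow the gap. It would also be useful to attain the same expansion with an algorithm that improves on existing ones at moderate horizons. Finally, our lower bound charges $\frac12\log b$ for a parameter that tilts the null distribution and $\log b$ for a parameter that replaces samples. One may ask whether a similar count gives the second-order term for other reward classes and for structured bandits.

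\appendix
\section{Missing Proofs}
\label{app}

\begin{proof}[Proof of Fact~\ref{fact:opt}]
Let $F(\theta)=\E_P\log f_\theta(Y)$. The increasing change of variable $\lambda=\theta m/(1+\theta m)\in[0,1)$ gives
\[
f_\theta(y)=\min\{1+\lambda(y/m-1),\ e^\eps(1-\lambda)\}.
\]
The logarithm of this expression is concave in $\lambda$, and strictly concave when $y\ne m$. So $F$ is strictly concave in $\lambda$. Moreover $F(0)=0$, $F'(0)=\E_PY-m>0$, and $F(\theta)\to-\infty$ as $\theta\to\infty$. Hence $F$ has a unique maximizer, which is positive, and a positive maximum. The maximizer is the only point where the right derivative is at most $0$ and the left derivative is at least $0$. By dominated convergence, these two derivatives in $\theta$ are the left and the right expectation in \eqref{eq:kkt}, respectively, minus $m/(1+\theta m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occ}]
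Write $g=g_1$ and $v=\mathrm{Var}(g)$. Suppose first that $v\le b/(2N)$. Jensen's inequality under the measure with density $g$ gives $\E g^\gamma\le(\E g^2)^{1/\omega}\le e^{v/\omega}$. So for $t\le N$,
\[
\E(\Pi_t/B)^\gamma\le\frac1B\Big(\frac{e^{vt}}B\Big)^{1/\omega}\le\frac{e^{-b/(2\omega)}}B\le\frac1{NB},
\]
and the claim follows.

Suppose now that $v>b/(2N)\ge1/(4\omega)$. Then
\[
1-\E\sqrt g=\tfrac12\E(\sqrt g-1)^2\ge\frac v{8e^\eps}\ge\frac1{32e^\eps\omega}.
\]
Markov's inequality for $\sqrt{\Pi_t}$ gives, for every $x>0$,
\[
u(x):=\sum_{t\ge0}\Pr[\Pi_t\ge x]\le32e^\eps\omega/\sqrt x .
\]
For $x>1$, the process reaches $[x,\infty)$ with probability at most $1/x$, and its value on first arrival is at most $e^\eps x$. The strong Markov property then gives $u(x)\le u(e^{-\eps})/x$. For $x\le1$ we have $1/\sqrt x\le1/x$. Hence $u(x)\le32e^{3\eps/2}\omega/x$ for all $x>0$, and
\[
\sum_{t\le N}\E\min\{1,(\Pi_t/B)^\gamma\}\le\int_0^1\gamma z^{\gamma-1}u(Bz)\,dz\le\frac{32e^{3\eps/2}\omega}B\cdot\frac\gamma{\gamma-1}.
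\]
Finally, $\gamma/(\gamma-1)=\omega+1\le2\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fam}]
(a) We have $\E Y\ge\E\Yt=h(\theta)>m$. Also
\[
\E\frac{\Yt}{1+\theta\Yt}=\frac{\E_QY}{1+\theta m}=\frac m{1+\theta m},
\]
and $\theta\Yt\le\tb$ almost surely. So \eqref{eq:kkt} holds for the distribution of $\Yt$. The replacement step removes mass from $0$, where the integrands vanish, and adds mass where $\theta y\ge\tb$. This leaves the left side of \eqref{eq:kkt} unchanged and cannot decrease the right side.

(b) Let $\theta=\theta^*(P,m)$. By \eqref{eq:kkt}, after splitting a possible atom at $\tb/\theta$, we can write $P=P^\circ+P^\uparrow$. Here $P^\circ$ is carried by $\{\theta y\le\tb\}$, $P^\uparrow$ is carried by $\{\theta y\ge\tb\}$, and
\[
\int\frac y{1+\theta y}\,dP^\circ=\frac m{1+\theta m}.
\]
Let $p$ be the mass of $P^\uparrow$, let $\widetilde P=P^\circ+p\delta_0$, and define $dQ=d\widetilde P/f_\theta$. Then
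\[
\int y\,dQ=(1+\theta m)\int\frac y{1+\theta y}\,d\widetilde P=m,\qquad
\int dQ=(1+\theta m)\Big(1-\frac{\theta m}{1+\theta m}\Big)=1 .
\]
If $p>0$, take $u=p/\widetilde P(\{0\})$ and $H=P^\uparrow/p$. Otherwise take $u=0$ and $H=\delta_1$. In both cases $P_{\theta,u}=P$. The variance of $Q$ is positive, because $Q=\delta_m$ would force $p=0$ and $P=\delta_m$.

(c) Start from the $Q,H,\theta,u$ of part (b), and let $s>0$ be small. If $\theta<\tb$, then $p=0$, and we take $\Theta=[\theta-s,\theta]$ and $U=\{0\}$.

If $\theta\ge\tb$, let $y^*=\tb/\theta\le1$. Since $Q$ is carried by $[0,y^*]$ and has positive variance, $m<y^*$. Replace $Q$ by $(1-s)Q+sQ_0$, where $Q_0$ is the distribution on $\{0,y^*\}$ with mean $m$. This ensures $Q(\{0\})>0$. Let $U\subset[0,1]$ be an interval of length $s$ that contains $u$. If $\theta=\tb$, take $\Theta=\{\tb\}$. If $\theta>\tb$, take $\Theta=[\theta-s,\theta]\subset(\tb,\infty)$, and replace $H$ by its image under $y\mapsto\max\{y,\tb/(\theta-s)\}$.

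In the three cases we obtain a family with $i/2+j$ equal to $\frac12$, $1$ and $\frac32$, respectively. By (a), this is the value of $\rho$ for each member. As $s\to0$, the modified $Q$ converges in total variation, the modified $H$ converges in Wasserstein distance, and $\Theta\times U$ shrinks to $(\theta,u)$. So the members converge to $P$ in Wasserstein distance, uniformly over the family.
\end{proof}

\end{document}
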